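# Multiplying Kronecker products of different sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker products with fixed factor sizes are closed under matrix multiplication. In this article, we determine what can be built, and at what cost, when the sizes may change from one product to the next. Suppose that at least two ordered factorizations $n=n_1n_2$ with $n_1,n_2>1$ are allowed, and let $r$ be the smallest size occurring in them. We prove that every unitary or invertible complex matrix of size $n$ is a product of $O(r^2)$ Kronecker products of the same kind. If $n/r\ge 17$, every even permutation matrix is a product of $O(r)$ Kronecker products of permutation matrices. Both orders are optimal. If all sizes are allowed and $n\ge p^3$, where $p$ is the smallest prime factor of $n$, a generic complex matrix needs between $p^2$ and $p^2+O(p\log p)$ factors.

## 1 Introduction

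This work studies ordinary products of Kronecker products. Given a matrix $A$ of size $n$, we ask whether it can be written as
$$A=(B_1\otimes C_1)(B_2\otimes C_2)\cdots(B_k\otimes C_k)\tag{1.1}$$
with square matrices $B_i,C_i$ of size greater than one, and how small $k$ can be.

If all the $B_i$ have the same size, (1.1) collapses to a single Kronecker product. Voet and De Novellis [1], however, treat the sizes as unknowns. They call a matrix decomposable if it is a Kronecker product for some choice of sizes, and they find all such choices for a binary matrix. In their application to quantum computing, they note that a gate is seldom separable although the operations composing it often are, and that separability depends on the sizes tested. This suggests the converse question (1.1), which to our knowledge has not been studied for general sizes.

Similar questions have been answered for other matrix structures. Ye and Lim [2] showed that a generic complex matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, and Huhtanen and Perämäki [3] treated circulant and diagonal factors. Ju and Kim [4] recently proposed a general framework for such factorization lengths. In quantum computing, local gates together with one entangling gate are known to be universal [5], but that result gives no count. Counts are available for qubit circuits [6] and for products of controlled gates [7].

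The closest result is due to Selinger [8]. For $n=4m$ with $m\ge3$, he writes every even permutation as a product of nine permutations of the forms $P\otimes I_2$ and $I_2\otimes Q$; see [9] for a variant with seven factors. Both forms respect the common refinement $2\times m\times 2$. In general no such refinement exists, for instance when $n$ is a product of two distinct primes. More recently, Castronuovo, Dennunzio and Margara [10] found the optimal order of the number of layers needed to realize all transformations of a finite set by Kronecker products on a fixed grid, interleaved with a wiring permutation. There the wiring is an additional resource, whereas every factor in (1.1) must be a Kronecker product.

In this article, we show that any two different choices of sizes suffice, and that they are as efficient as counting permits. If $r$ is the smallest size allowed, the worst-case value of $k$ has order $r^2$ for unitary and for invertible complex matrices. It has order $r$ for even permutations, provided $n/r\ge17$. Real matrices of determinant one are covered when $n/r\ge 2000$. Our constants are absolute but large, so we do not improve Selinger's constant in his case. For generic complex matrices we also find the leading constant when all sizes are allowed, $n\ge p^3$ and the smallest prime factor $p$ of $n$ tends to infinity.

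Section 2 fixes the notation and proves the lower bounds. Section 3 shows that two different choices of sizes produce controlled operations with a bounded number of factors. We use these operations in Section 4 for arbitrary matrices and in Section 5 for generic ones. Section 6 gives two applications and Section 7 concludes.

## 2 Problem description

Indices start at $0$, and $[a,b)$ denotes the set of integers $x$ with $a\le x<b$. Permutations are identified with their matrices, and $E_{xy}$ has a single nonzero entry, equal to $1$, in position $(x,y)$. All implied constants are absolute.

As in [1], a *compatible pair* is a pair $(n_1,n_2)$ of integers greater than $1$ with $n_1n_2=n$. A matrix is *decomposable* if it is a Kronecker product for some compatible pair.

**Example 2.1.** For $n=6$,
$$\big(\operatorname{diag}(1,-1)\otimes I_3\big)\big(\operatorname{diag}(1,1,-1)\otimes I_2\big)=\operatorname{diag}(1,1,1,-1,1,1).$$
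The right-hand side is not decomposable, since its diagonal blocks of size $2$ are not all proportional, and neither are those of size $3$.

We let $\Gamma$ be one of five classes of matrices: the permutation matrices, or one of the *continuous* classes of unitary, real orthogonal, invertible complex or invertible real matrices. For a finite set $W$, let $\Gamma(W)$ be the group of such matrices indexed by $W$, and $\Gamma^0(W)$ its subgroup of determinant one. If $W'\subseteq W$, we embed $\Gamma(W')$ in $\Gamma(W)$ by extending with the identity, and say that its elements are *supported* on $W'$.

**Definition 2.2 (Depth).** Let $\mathcal S$ be a set of compatible pairs. The *depth* of $A$ is the least $k$ for which (1.1) holds with all $B_i,C_i$ in the class $\Gamma$ and all pairs of sizes in $\mathcal S$. It is infinite if there is no such $k$.

Depth is subadditive and invariant under inversion. From now on $\mathcal S$ contains at least two pairs, $r$ is the smallest size occurring in $\mathcal S$, and $s=n/r$. All sizes lie between $r$ and $s$, so $r<s$.

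**Lemma 2.3.** In each continuous class, some matrix of determinant one has depth at least $r^2/2$. In the permutation class, some even permutation has depth at least $r/6$.

*Proof.* In the unitary and invertible classes, the Kronecker products for a given pair form a group of dimension $n_1^2+n_2^2-1\le 2s^2-1$, while $\Gamma^0$ has dimension $n^2-1$. (Dimensions are complex for invertible complex matrices.) If depth $k$ always suffices, then $k(2s^2-1)\ge n^2-1$, whence $k\ge r^2/2$. In the orthogonal class we get $ks(s-1)\ge n(n-1)/2$, with the same conclusion.

There are at most $n(s!)^2\le n^{3s}$ permutations of depth at most one. Since $n\ge6$, we need $n^{3sk}\ge n!/2\ge n^{n/2}$, whence $k\ge r/6$. ∎

The upper bounds use two classical tools. Write $[\![A,B]\!]=ABA^{-1}B^{-1}$. The first tool is proved in [11] for alternating groups, in [12] for $SO$ and $SU$, and in [13] for $SL$ over $\mathbb R$ and $\mathbb C$.

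**Lemma 2.4.** If $|W|\ge5$, every element of $\Gamma^0(W)$ is a product of at most two commutators of elements of $\Gamma^0(W)$.

The second is block elimination.

**Lemma 2.5.** Let $W$ be partitioned into $k\ge2$ sets $W_1,\dots,W_k$, each with at least two elements. Every element of $\Gamma^0(W)$ is a product of at most $k^2$ elements of the groups $\Gamma^0(W_i\cup W_j)$.

*Proof.* We use induction, the case $k=2$ being trivial. For $i=2,\dots,k$ in turn, consider the submatrix with rows $W_1\cup W_i$ and columns $W_1$. Left multiplication by an element of $\Gamma(W_1\cup W_i)$ annihilates its rows in $W_i$, by Gaussian elimination, a QR factorization or a row permutation. For $i=k$ the submatrix contains all nonzero entries of its columns, so we can also make its top block the identity. Each multiplier can be given determinant one by composing it with an element of $\Gamma(W_i)$.

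We arrive at a matrix $\begin{pmatrix}I&B\\0&A'\end{pmatrix}$ with $A'\in\Gamma^0(W\setminus W_1)$. In the two invertible classes, $k-1$ block column operations remove $B$. In the other classes $B=0$. Finally, $2(k-1)+(k-1)^2\le k^2$. ∎

## 3 Controlled operations

Fix a *base pair* in $\mathcal S$, equal to $(r,s)$ or $(s,r)$, and a different pair $(n/d,d)\in\mathcal S$. Put $X=[0,r)$ and $Y=[0,s)$. We identify an index $x\in[0,n)$ with $(j,u)\in X\times Y$ as follows.

- **Case I.** The base pair is $(r,s)$. Then $x=js+u$, and $d<s$.
- **Case II.** The base pair is $(s,r)$. Then $x=ur+j$, and $d>r$.

We call $\{j\}\times Y$ a *fibre* and $X\times\{u\}$ a *slice*.

**Definition 3.1 (Controlled operations).** For $J\subseteq X$ and $Q\in\Gamma(Y)$, the matrix $F_J(Q)$ applies $Q$ in each fibre $j\in J$ and is the identity on the other fibres. For $T\subseteq Y$ and $P\in\Gamma(X)$, the matrix $G_T(P)$ applies $P$ in each slice $u\in T$ and is the identity on the other slices.

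We say that matrices are *shallow* if their depth is bounded by an absolute constant. The matrices $F_X(Q)$ and $G_Y(P)$ are Kronecker products for the base pair. In particular, relabelling $X$ or $Y$ preserves shallowness.

The second pair enters only through the next lemma. It provides one permutation that distinguishes some fibres from the others, and one that splits fibres.

**Lemma 3.2.** Let $s\ge2000$. There exist shallow permutations $\alpha,\beta$, sets $J,J_0\subseteq X$ with
$$r/1600\le|J|\le 2r/3,\qquad |J_0|\ge r/1600,$$
and sets $T,T_1,T_2\subseteq Y$ of size at least $s/200$ with $T_1\cap T_2=\emptyset$, such that:

- **(a)** $\alpha$ fixes $(X\setminus J)\times T$ pointwise and maps $J\times T$ outside $X\times T$;
- **(b)** $\beta$ fixes $J_0\times T_2$ pointwise and, for each $j\in J_0$, maps $\{j\}\times T_1$ into a single fibre not in $J_0$.

*Proof.* We repeatedly use the following fact. If $w$ divides $n$ and $i$ runs over $[0,n/w)$, then $iw\bmod d$ takes each multiple of $\gcd(w,d)$ in $[0,d)$ equally often.

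**Case I.** Take indices modulo $n$ and fibre numbers modulo $r$. Any permutation of the intervals $[id,(i+1)d)$ by translations has the form $P\otimes I_d$. We take $\alpha=\beta$ of this form, with
$$T=T_1=[0,0.01s),\qquad T_2=[0.95s,0.96s).$$
Call $j$ *aligned* if $js\bmod d\le d/100$. At least $r/100$ fibres are aligned. For aligned $j$, the number $a_j=js-(js\bmod d)$ is a multiple of $d$ with $js-0.01s\le a_j\le js$.

*Suppose first that $d\le0.9s$.* Let $h$ be the least multiple of $d$ with $h\ge 0.05s$. Then $h\le0.9s$. Choose a maximal set $J=J_0$ of aligned fibres, no two of them cyclically consecutive, so that $r/300\le|J|\le r/2$. For each $j\in J$, let $\alpha$ exchange $[a_j-h,a_j)$ and $[a_j,a_j+h)$.

These two intervals lie in $[js-0.91s,js+0.9s)$. The exchanges are therefore disjoint, avoid $J\times T_2$, and meet $X\times T$ only in $J\times T$. The second interval contains $\{j\}\times T$, which is mapped to $\{j-1\}\times(T+s-h)$. This gives (a) and (b).

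*Suppose now that $d>0.9s$.* Then $\gcd(d,s)\le s-d<0.1s$. Hence some multiple of $d$ has the form $h=ms+o$, with $m$ an integer and $0.45s\le o\le0.55s$. Neither $m$ nor $m+1$ is divisible by $r$, since otherwise $d$ would divide $o$ or $s-o$.

Choose a maximal set $A$ of aligned fibres for which the sets $\{j-1,j,j+m,j+m+1\}$, $j\in A$, are pairwise disjoint. Each such set meets at most $16$ of its translates, so $|A|\ge r/1600$. For $j\in A$, let $\alpha$ exchange $[a_j,a_j+d)$ with its translate by $h$.

The first interval contains $\{j\}\times T$. It lies in fibre $j$, except possibly for points of fibre $j-1$ with $u\ge0.99s$. The second starts in fibre $j+m$ at a position between $0.44s$ and $0.55s$, and its right endpoint lies in fibre $j+m+1$ between $0.34s$ and $0.55s$. So the only points of $X\times T$ that move are given by
$$\{j\}\times T\to\{j+m\}\times(T+o),\qquad \{j+m+1\}\times T\to\{j\}\times(T+s-o),$$
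and $\{j+m+1\}\times T_2$ is fixed. Take $J_0=A+m+1$ and $J=A\cup J_0$. Since $A+m$ is disjoint from $J$, we have $|J|\le2r/3$.

**Case II.** Now the slices are the intervals $[ur,(u+1)r)$, and we use permutations $I_{n/d}\otimes Q$. Put $g=\gcd(r,d)$, $k=\lceil r/100\rceil$ and $w(u)=ur\bmod d$. Note that $2k\le r$, $3k\le d$ and $d/g\ge2$.

*Construction of $\beta$.* Let $m=\lceil d/2\rceil$. Let $Q$ add $k$ modulo $m$ on $[0,m)$ and fix $[m,d)$. Take $\beta=I_{n/d}\otimes Q$, $J_0=[0,k)$ and
$$T_1=\{u: w(u)\le m-2k\},\qquad T_2=\{u: d/2\le w(u)\le 2d/3\}.$$
For $j\in J_0$, the permutation $\beta$ sends $(j,u)$ to $(j+k,u)$ if $u\in T_1$ and fixes it if $u\in T_2$. We have $|T_1|/s\ge(m-2k+1)/d\ge1/4$. Also $|T_2|/s\ge1/12$, because for $N=d/g\ge2$ at least $\max(1,\lfloor N/6\rfloor)$ integers lie between $N/2$ and $2N/3$ inclusive.

*Construction of $\alpha$ if $g\ge r/50$.* Put $h=\lceil g/2\rceil$ and $J=[0,h)$. For every $i\ge0$ with $(2i+1)r<d$, let $Q$ exchange $[2ir,2ir+h)$ with its translate by $r$. The translate fits in $[0,d)$ because $d-(2i+1)r\ge g\ge h$. There are at least $d/(3r)$ such $i$.

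Let $T$ consist of the $u$ with $w(u)=2ir$ for one of these $i$. Then $|T|/s\ge g/(3r)\ge1/150$. For $u\in T$, the permutation $\alpha=I_{n/d}\otimes Q$ sends $(j,u)$ to $(j,u+1)$ if $j\in J$ and fixes it otherwise. Since $u+1\notin T$, (a) holds.

*Construction of $\alpha$ if $g<r/50$.* Here $r>50$, so $k\le r/50$. Let $\psi=I_{n/d}\otimes Q$, where $Q$ adds $k$ modulo $d$. For $y\in\{r,2r,\dots,n\}$, let $\tau_y$ exchange $[y-2k,y-k)$ with its translate by $k$. The product $\tau$ of all $\tau_y$ has the form $G_Y(P)$. Thus $\alpha=\psi\tau\psi^{-1}$ is shallow, and it is the product of the disjoint involutions $\alpha_y=\psi\tau_y\psi^{-1}$.

If $\psi$ acts on $[y-2k,y)$ as translation by $k$, then $\alpha_y$ exchanges $[y-k,y)$ and $[y,y+k)$. Otherwise call $y$ *exceptional*. An exceptional $y$ lies in one of fewer than $3k$ consecutive residue classes modulo $d$, so the proportion of exceptional $y$ is at most $(3k+g)/d\le 4/50$. For such $y$, the support of $\alpha_y$ lies in
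$$[y-k,y+k)\cup[y-k-d,y+k-d),$$
taken modulo $n$. Discard the at most four slices meeting this set. At least $0.68s$ slices remain. Let $T$ consist of the remaining slices of the more frequent parity, so that $|T|\ge s/3$.

In a slice $u\in T$, the permutation $\alpha$ sends the first $k$ points to slice $u-1$, sends the last $k$ points to slice $u+1$, and fixes the rest. Hence (a) holds with $J=[0,k)\cup[r-k,r)$. ∎

We now turn these two permutations into controlled operations. The device of intersecting two control conditions by a commutator is familiar from Barrington's theorem [14]. Here it reads
$$[\![F_{L}(Q),F_{L'}(Q')]\!]=F_{L\cap L'}([\![Q,Q']\!]),\qquad [\![G_{U}(P),G_{U'}(P')]\!]=G_{U\cap U'}([\![P,P']\!]).\tag{3.1}$$

**Lemma 3.3.** If $s\ge2000$, the following matrices are shallow:

1. $F_L(Q)$, for all $L\subseteq X$ and $Q\in\Gamma^0(Y)$;
2. all elements of $\Gamma^0(\{j,j'\}\times Y)$, for $j\ne j'$;
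3. $G_U(P)$, for all $U\subseteq Y$ and all even permutations $P$ of $X$, provided $r\ge5$.

*Proof.* Shrink the sets $T,T_1,T_2$ of Lemma 3.2 to a common even size $t$ with $s/300\le t\le s/200$. Properties (a) and (b) persist, and $t\ge 6$.

*Item 1.* Let $Q,Q'\in\Gamma^0(T)$. By (a),
$$\alpha F_X(Q)\alpha^{-1}=F_{X\setminus J}(Q)\,Z,$$
where $Z=\alpha F_J(Q)\alpha^{-1}$ is supported outside $X\times T$. Thus $Z$ commutes with all matrices supported on $X\times T$, and
$$[\![\alpha F_X(Q)\alpha^{-1},F_X(Q')]\!]=F_{X\setminus J}([\![Q,Q']\!]).$$
By Lemma 2.4, $F_{X\setminus J}(Q)$ is shallow for all $Q\in\Gamma^0(T)$. So is $F_J(Q)=F_X(Q)F_{X\setminus J}(Q)^{-1}$.

Put $m=\min(|J|,r-|J|)$, so that $r/1600\le m\le r/2$. After relabelling $X$, we see that $F_L(Q)$ is shallow whenever $|L|=m$. Every smaller set is an intersection of two sets of size $m$, so (3.1) and Lemma 2.4 extend this to $|L|\le m$. An arbitrary $L$ is a disjoint union of at most $1600$ such sets.

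After relabelling $Y$, we may replace $T$ by any set of size at most $t$. Partition $Y$ into $1000$ nearly equal parts, whose sizes lie between $2$ and $t/2$. Lemma 2.5 now gives item 1.

*Item 2.* Take $j\in J_0$. By item 1, the elements of $\Gamma^0(\{j\}\times(T_1\cup T_2))$ are shallow. Conjugation by $\beta$ shows the same for $\Gamma^0(V\cup V')$, where $V$ and $V'$ are $t$-subsets of two different fibres. We may relabel $X$ and, by item 1, apply any even permutation within a single fibre. Hence the same holds for any two $t$-subsets of different fibres. Partition each of the two given fibres as above and apply Lemma 2.5, using item 1 for two parts of the same fibre.

*Item 3.* Let $\sigma$ be a product of $t$ disjoint transpositions exchanging $T_1$ and $T_2$. It is even. For $J_1\subseteq J_0$ with $|J_1|\le r/3$, the shallow permutation $\gamma=\beta F_{J_1}(\sigma)\beta^{-1}$ is the product of the disjoint transpositions
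$$(j,u)\leftrightarrow\beta(j,\sigma u),\qquad j\in J_1,\ u\in T_2.$$
The points on the right lie in at most $|J_1|$ fibres, all outside $J_1$. Choose $J_2\subseteq X$ of size $|J_1|$ avoiding these fibres and $J_1$. Let $P$ be an involution that exchanges $J_1$ and $J_2$ and fixes the rest of $X$.

Then $\gamma'=G_Y(P)\gamma G_Y(P)$ exchanges $(Pj,u)$ with $\beta(j,\sigma u)$. Consequently
$$\gamma\gamma'\gamma=G_{T_2}(P).$$
By relabelling, $G_U(P)$ is shallow whenever $|U|=t$ and $P$ consists of at most $\min(|J_0|,\lfloor r/3\rfloor)$ disjoint transpositions. This minimum is at least $r/1600$. Since every permutation is a product of two involutions, $G_U(P)$ is shallow for $|U|=t$ and every permutation $P$.

For even $P$, (3.1) and Lemma 2.4 extend this to $|U|\le t$. An arbitrary $U$ is a disjoint union of at most $300$ such sets. ∎

## 4 The maximal depth

Block elimination with the $r$ fibres now gives depth $O(r^2)$ in every class. For permutations, we can save a factor $r$ by acting on all fibres at once.

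**Lemma 4.1.** If $s\ge2000$, every even permutation has depth $O(r)$ in the permutation class.

*Proof.* For $r\le4$ this follows from Lemma 2.5 and item 2 of Lemma 3.3, so let $r\ge5$.

Call a permutation *elementary* if it is a transposition or is both even and shallow. A product of two transpositions is supported on four fibres, hence shallow by Lemmas 2.5 and 3.3. In a product of $N$ elementary permutations, we can move all transpositions to the right, replacing them by conjugates. If the product is even, they can then be paired, so its depth is $O(N)$. It therefore suffices to use $O(r)$ elementary permutations.

Any permutation supported on two fibres is a product of at most two elementary ones. Any $G_U(P)$ is a product of at most three: if $P$ is odd, split off a transposition of $X$, which affects only two fibres.

Let $Y_0=[0,r\lfloor s/r\rfloor)$, so that $|Y_0|>s/2$. Let $H$ be the group of permutations of $X\times Y_0$ that preserve the coordinate $j$. Its elements are products of at most $2r$ elementary permutations. The shear
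$$\theta(j,u)=((j+u)\bmod r,\ u)\qquad(u\in Y_0)$$
is a product of $r$ operations $G_U(P)$, one for each residue of $u$. The group $\theta H\theta^{-1}$ consists of the permutations of $X\times Y_0$ that preserve $(j-u)\bmod r$.

Arrange $X\times Y_0$ as an array whose rows are indexed by $j$ and whose columns are indexed by $((j-u)\bmod r,\lfloor u/r\rfloor)$. Every permutation of a finite rectangular array is a product of three permutations that preserve each row, each column and each row, respectively (see [15]). Hence every permutation of $X\times Y_0$ lies in $H\theta H\theta^{-1}H$ and is a product of $O(r)$ elementary ones.

Conjugating by $F_X(Q)$ with $Q$ even, we obtain the same for $X\times Y'$ whenever $|Y'|\le s/2$. To finish, split $Y$ into five nearly equal parts $Y_i$ and apply Lemma 2.5 to the sets $X\times Y_i$. ∎

Only finitely many $n$ allow $s<2000$, so a qualitative statement suffices for them. Its first part is the usual Lie algebra argument for universality, as in [5].

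**Lemma 4.2.** For fixed $n$ and $\mathcal S$, the depth is bounded on the unitary class and on the invertible complex class. If $s\ge17$, every even permutation has finite depth in the permutation class.

*Proof.* Take pairs $(n_1,n_2)$ and $(n_1',n_2')$ in $\mathcal S$ with $n_2'<n_2$. Let $K,K'$ be the corresponding groups of unitary Kronecker products. The complexified Lie algebra of $K$ is $\mathfrak k=\{B\otimes I+I\otimes C\}$, and $\mathfrak{gl}_n/\mathfrak k\cong\mathfrak{sl}_{n_1}\otimes\mathfrak{sl}_{n_2}$ is an irreducible $\mathfrak k$-module. The diagonal blocks of size $n_2$ of an element of $\mathfrak k$ differ by scalar matrices, so $E_{00}\otimes I_{n_2'}\notin\mathfrak k$.

The two complexified Lie algebras therefore generate $\mathfrak{gl}_n$, and the connected groups $K,K'$ generate $U(n)$. By Baire's theorem, one of the compact sets $(KK')^k$ has an interior point. Finitely many translates of it cover $U(n)$, so the unitary depth has a bound $N$.

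The invertible complex matrices of depth at most $N$ form a constructible set containing $U(n)$. This set is Zariski dense, so it contains a nonempty Zariski open set $\mathcal O$. For any invertible $A$, the sets $\mathcal O$ and $A\mathcal O^{-1}$ meet, so $A$ has depth at most $2N$.

Now let $\mathcal G$ be the permutation group generated by the base pair and the pair $(n/d,d)$. The base group has three orbits on ordered pairs of distinct points: same fibre, same slice, and neither. If $\mathcal G$ is not doubly transitive, it preserves one of these relations. If it preserves the third, it preserves the complementary graph, whose largest cliques are the fibres. So $\mathcal G$ preserves the partition into fibres or the partition into slices.

These are the partitions into intervals of length $w$ and into classes modulo $w$, where $w\ne d$ is the second entry of the base pair. But since $n\neq4$, the only nontrivial partitions preserved by the second group are those into intervals of length $d$ and into classes modulo $d$. This contradiction shows that $\mathcal G$ is doubly transitive.

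By Bochert's theorem [16, Theorem 5.4A], in a doubly transitive group of degree $n$ not containing the alternating group, every nonidentity element moves at least $n/8$ points. Exchanging two slices moves $2r<n/8$ points, so $\mathcal G$ contains the alternating group. ∎

We can now state the main result.

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $\mathcal S$ be any set of at least two compatible pairs for $n$, and let $r$ be the smallest size occurring in $\mathcal S$.

1. Every unitary matrix and every invertible complex matrix has depth at most $Cr^2$ in its class.
2. If $n/r\ge17$, every even permutation matrix has depth at most $Cr$ in the permutation class.
3. If $n/r\ge2000$, every real or real orthogonal matrix of determinant one has depth at most $Cr^2$ in its class.

The bounds cannot be lowered below $r^2/2$ in items 1 and 3, or below $r/6$ in item 2.

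*Proof.* Let $s\ge2000$. Lemma 2.5, applied to the $r$ fibres, and item 2 of Lemma 3.3 give depth $O(r^2)$ for all matrices of determinant one. In item 1 the determinant can be normalized by a scalar, which is absorbed into one factor. Item 2 is Lemma 4.1. If $s<2000$, then $n<4\cdot10^6$, and Lemma 4.2 lets us cover these finitely many cases of items 1 and 2 by enlarging $C$. The last assertion is Lemma 2.3. ∎

**Example 4.4.** Some restriction on the size is needed in item 2. Every permutation of $\mathbb F_2$ or $\mathbb F_2^2$ is affine. For $n=8$, all products of decomposable permutations are therefore affine maps of $\mathbb F_2^3$. There are $1344$ such maps, against $20160$ even permutations.

If $n$ is prime, there are no compatible pairs. If $n$ is the square of a prime, there is only one, and (1.1) collapses. The next corollary treats the remaining $n$, with all compatible pairs allowed.

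**Corollary 4.5.** Let $n$ be composite and not the square of a prime, and let $p$ be its smallest prime factor.

1. A complex matrix of size $n$ is a product of decomposable matrices if and only if its nullity is $0$ or at least $p$. In that case $O(p^2)$ factors suffice.
2. If $n/p\ge17$, a permutation matrix is a product of decomposable permutation matrices if and only if it is even or $n$ is not a power of $2$. In that case $O(p)$ factors suffice.

*Proof.* A singular Kronecker product with sizes $(n_1,n_2)$ has nullity at least $\min(n_1,n_2)\ge p$, and so does any product containing it. Conversely, invertible matrices are covered by Theorem 4.3. Let $A$ have nullity $\nu\ge p$, and put $a=\lfloor\nu/p\rfloor$. The projector $\Pi=\operatorname{diag}(0_a,I_{n/p-a})\otimes I_p$ has nullity $pa$, where $pa\le\nu\le2pa$. For a suitable permutation $\pi$, the matrix $\Pi\pi\Pi\pi^{-1}$ has nullity $\nu$. Hence $A=A_1\Pi A_2\Pi A_3$ with invertible $A_i$, which proves item 1.

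For item 2, use $\det(P\otimes Q)=(\det P)^{n_2}(\det Q)^{n_1}$. If $n$ is a power of $2$, all decomposable permutations are even. If $n$ has an odd prime factor $q$, then $I_q\otimes Q$ is odd for a transposition $Q$. Theorem 4.3 completes the proof. ∎

## 5 The generic depth

Let $n$ and $p$ be as in Corollary 4.5.

**Definition 5.1 (Generic depth).** The *generic depth* $\kappa(n)$ is the least $k$ for which the products of $k$ decomposable complex matrices are dense in $\mathbb C^{n\times n}$.

To reach the dimension count, almost every factor must contribute almost all of its parameters, and the constructions above are too wasteful for that. As in [2], we instead find a point at which the product map has a surjective differential. Throughout this section $r=p$, $s=n/p$, and the base pair is $(r,s)$, so that $x=js+u$.

A *word* is a sequence $(g_1,\dots,g_N)$ of invertible matrices with product $I$. Each letter $g_i$ is either frozen or free to vary in a specified connected algebraic subgroup $K_i\ni g_i$, with Lie algebra $\mathfrak k_i$. A frozen letter costs its depth, and a free letter costs the maximal depth in $K_i$. The *cost* of the word is the sum of these costs, and its *span* is
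$$\sum_{i\text{ free}}h_i\,\mathfrak k_i\,h_i^{-1},\qquad h_i=g_1\cdots g_{i-1}.$$

The span is the image of the differential of the product map. If it is all of $\mathbb C^{n\times n}$, the product map is dominant and $\kappa(n)$ is at most the cost. Concatenating words adds their costs and their spans. Enclosing a word between frozen permutations $\phi$ and $\phi^{-1}$ adds twice the depth of $\phi$ to the cost, and turns $E_{xy}$ in the span into $E_{\phi(x)\phi(y)}$.

**Lemma 5.2.** There is a word of cost at most $2r+2$ whose span contains $I$ and every $E_{xy}$ such that $x=(j,u)$ and $y=(j',u')$ satisfy $|u-u'|\ge r$ and either $j=j'$ or $x\equiv y\pmod r$.

*Proof.* Choose $2s$ distinct primes $\xi_0,\dots,\xi_{s-1},\eta_0,\dots,\eta_{s-1}$. Put
$$a=I_r\otimes\operatorname{diag}(\xi_u),\qquad b=\operatorname{diag}(\eta_h)\otimes I_r,\qquad D=ab.$$
The word consists of $r$ copies of $(a,b)$ followed by the frozen letters $a^{-r},b^{-r}$. Each $a$ is free in $GL_r\otimes GL_s$ and each $b$ is free in $GL_s\otimes GL_r$. The span clearly contains $I$.

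For $0\le i<r$, it also contains
$$D^i(I_r\otimes E_{uu'})D^{-i}=\sum_{j=0}^{r-1}\lambda_j^i\,E_{js+u,\,js+u'},\qquad \lambda_j=\frac{\xi_u}{\xi_{u'}}\cdot\frac{\eta_{\lfloor(js+u)/r\rfloor}}{\eta_{\lfloor(js+u')/r\rfloor}}.$$
If $|u-u'|\ge r$, the two subscripts of $\eta$ differ. The first is strictly increasing in $j$ because $s>r$. Hence the $\lambda_j$ are distinct, and inverting a Vandermonde matrix puts each $E_{js+u,js+u'}$ in the span.

Next let $x\equiv y\pmod r$ with $u\ne u'$, and put $h=\lfloor x/r\rfloor$, $h'=\lfloor y/r\rfloor$. For $0\le i<r$, the span contains
$$D^ia(E_{hh'}\otimes I_r)a^{-1}D^{-i}=\Big(\frac{\eta_h}{\eta_{h'}}\Big)^i\sum_{c=0}^{r-1}\rho_c^{\,i+1}E_{hr+c,\,h'r+c},\qquad \rho_c=\frac{\xi_{(hr+c)\bmod s}}{\xi_{(h'r+c)\bmod s}}.$$
The two subscripts of $\xi$ differ because $x\not\equiv y\pmod s$, and the first takes $r$ different values. So the $\rho_c$ are distinct, and the same argument yields $E_{xy}$. ∎

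The two conditions in Lemma 5.2 correspond to two of the $r+1$ directions of the plane $\mathbb F_r^2$. Controlled operations let us change directions cheaply, so about $r/2$ copies of the word cover almost all entries.

**Theorem 5.3.** Let $n$ be composite and not the square of a prime, and let $p$ be its smallest prime factor. Then
$$p^2-\frac{p^6}{n^2}<\kappa(n)\le p^2+O\Big(p\log p+\frac{p^4}{n}\Big).$$
In particular, if $n\ge p^3$, then $p^2\le\kappa(n)\le p^2+O(p\log p)$.

*Proof.* The decomposable matrices form a finite union of varieties of dimension less than $r^2+s^2$. Hence $\kappa(n)>n^2/(r^2+s^2)>r^2-r^4/s^2$, which is the lower bound. For bounded $p$, the upper bound follows from Corollary 4.5. We may therefore assume $r\ge5$ and $s\ge2000$.

*Changing directions.* Let $q=\lfloor s/r\rfloor$. For $0\le v<q$, the $v$th *sheet* is $X\times[vr,(v+1)r)$. A point $(j,u)$ of a sheet has coordinates $z=(j,c)\in\mathbb F_r^2$, where $c=u\bmod r$. For $M\in SL_2(\mathbb F_r)$, let $\phi_M$ act as $M$ on every sheet and fix all other points.

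We claim that $\phi_M$ has depth $O(\log r)$. Since $M$ is a product of at most four shears, it suffices to treat these. Expanding $\lambda j\bmod r$ in binary writes the shear $(j,c)\mapsto(j,c+\lambda j)$ as a product of $O(\log r)$ operations $F_{L_i}(Q_i)$. Here $L_i$ is the set of $j$ for which the $i$th binary digit of $\lambda j\bmod r$ is $1$, and $Q_i$ adds $2^i$ to $c$ in every sheet. Likewise, $(j,c)\mapsto(j+\lambda c,c)$ is a product of $O(\log r)$ operations $G_{U_i}(P_i)$, where $P_i$ adds $2^i$ to $j$. All $Q_i$ and $P_i$ are products of $r$-cycles, hence even. Lemma 3.3 proves the claim.

*Distant entries.* Consider the two distinct lines $\ell_1=\{j=0\}$ and $\ell_2=\{sj+c=0\}$ in $\mathbb F_r^2$. Let $x,y$ lie in sheets whose numbers differ by at least $2$, and let $z,z'$ be their coordinates. By Lemma 5.2, $E_{xy}$ is in the span of its word whenever $z-z'\in\ell_1\cup\ell_2$. After enclosing the word between $\phi_M$ and $\phi_M^{-1}$, the same holds whenever $z-z'\in M\ell_1\cup M\ell_2$.

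The group $SL_2(\mathbb F_r)$ is doubly transitive on the $r+1$ lines through the origin, so $(r+1)/2$ choices of $M$ cover all of them. We thus obtain $I$ and all these $E_{xy}$ at a cost of at most
$$\frac{r+1}{2}\big(2r+2+O(\log r)\big)=r^2+O(r\log r).\tag{5.1}$$

*Remaining entries.* Every other pair $x=(j,u)$, $y=(j',u')$ satisfies $|u-u'|<2r$ or $\max(u,u')>s-r$. Let $\phi$ be the permutation $js+u\mapsto ur+j$. Since $n$ is odd, it has depth $O(r)$ by Corollary 4.5. For the remaining pairs,
$$|\phi(x)-\phi(y)|<2r^2\quad\text{or}\quad\max(\phi(x),\phi(y))>n-r^2.$$

Let $\mathcal P$ be the set of pairs of fibres $i<i'$ with $i'-i\le 2r^2/s+1$ or $i'\ge r-1-r^2/s$. Then $|\mathcal P|=O(r+r^3/s)$, and $\mathcal P$ contains all pairs of consecutive fibres. For each remaining pair, $\phi(x)$ and $\phi(y)$ both lie in $\{i,i'\}\times Y$ for some $(i,i')\in\mathcal P$.

Form a word with one letter $I$, free in $SL(\{i,i'\}\times Y)$, for each $(i,i')\in\mathcal P$, and enclose it between $\phi^{-1}$ and $\phi$. Its span contains all remaining $E_{xy}$ with $x\ne y$. It also contains all diagonal matrices of trace zero, since the consecutive pairs connect all fibres. By Lemma 3.3, its cost is $O(r+r^3/s)$.

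Concatenating this word with those counted in (5.1) gives the span $\mathbb C^{n\times n}$. Since $r^3/s=p^4/n$, the theorem follows. ∎

## 6 Applications

### 6.1 Layers of Kronecker products

Let $n=m(m+1)$ with $m\ge2$, and allow only the pairs $(m,m+1)$ and $(m+1,m)$. Each factor in (1.1) then has $2n+1$ parameters. With either pair alone, adding factors achieves nothing. By Theorem 4.3, alternating the two pairs reaches every invertible complex matrix with $O(n)$ factors. The total number of parameters is $O(n^2)$, the same order as for an unstructured matrix.

### 6.2 Quantum computing

Consider $k$ qubits and an integer $a\ge1$ with $2a+1\le k$. Allow the gates that are separable across the cut after qubit $a$, or across the cut after qubit $a+1$. This describes two parties who operate locally, have no ancillas, and pass one qubit back and forth. By Theorem 4.3, the worst-case number of rounds needed to implement a gate exactly has order $4^a$, independently of $k$. For even reversible Boolean functions built from classical gates, it has order $2^a$, provided $k-a\ge5$.

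## 7 Conclusion

We have shown that Kronecker products for any two different compatible pairs generate all unitary and all invertible complex matrices, and all even permutations when $n/r\ge17$. In each case, the number of factors is within an absolute constant factor of the counting bound. With all pairs allowed, the dimension count is asymptotically exact for generic complex matrices when both $p$ and $n/p^2$ tend to infinity.

Several quantities remain undetermined. When $n$ is a product of two primes of comparable size, we obtain the order of the generic depth but not its leading constant. For fixed $p$ we do not know its exact value, even for even $n$. Finally, the thresholds $17$ and $2000$ in Theorem 4.3 come from the proofs, and we have not listed the true exceptions below them.
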